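# Despeckling with Few Bits: The Error of BD-QMAP after Refitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BD-QMAP despeckler is implemented in two steps. The Viterbi algorithm selects a sequence of $b$-bit levels, and each constant run is then refitted by maximum likelihood. We determine how many bits this procedure needs for a piecewise constant Markov source with jump probability $q$. With the best penalty, its mean squared error is of order
$$q+\min\{8^{-b},\ 4^{-b}/\log^3(1/q)\},$$
uniformly in $b$ and $q$. Hence order $q^{-1/3}$ levels are necessary and sufficient to reach the order of the minimum mean squared error, whereas order $q^{-1/2}$ levels are needed without refitting. A fixed grid, even one with two levels, has no error floor as $q\to0$, because false jumps limit the damage done by true jumps that the grid cannot see. For a fixed grid we find the exact leading constant of the error and the sharp penalty threshold above which consistency fails.

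## 1 Introduction

### 1.1 Problem statement

Coherent imaging systems observe a signal through multiplicative noise. We use the model of Zafari and Jalali [1],
$$Y_i=X_iW_i,\qquad i=1,\dots,n,$$
where the $W_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the source. The source is a stationary Markov chain. With probability $1-q$ it keeps its value, and with probability $q$ it draws a new level from a density $f$. We assume that $f$ is continuous and positive on its support $[x_m,x_M]$, with $x_m>0$.

The implementation of BD-QMAP in [1] searches over quantized sequences, keeps only the jump locations, and estimates the levels again from the data. This refitting is very effective. At $q=0.001$, two bits with refitting give a PSNR of 27.1 dB, while three bits without it give 24.4 dB. The authors suggest that few bits may suffice for highly structured sources.

There is an apparent obstacle. A fraction of about $2^{-b}$ of the jumps connect two levels in the same quantization cell. The search has no reason to mark these jumps, and refitting then averages different levels. This fraction does not decrease with $q$.

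**Question.** How many bits does BD-QMAP need when its output is refitted? In particular, can a fixed number of bits give vanishing error as $q\to0$?

### 1.2 Related work

Q-MAP denoising was analyzed for additive noise in [2]. The lower bound for speckle in [1] is based on an estimator that knows the jump locations, and it does not depend on $b$. The effects of quantization and refitting are studied there by simulation.

Estimation of step signals with unrestricted levels is well developed; see [3] for the Bayesian problem and [4, 5] for jump penalties. The closest result for quantized levels is due to Fan and Guan [6]. For additive Gaussian noise of variance $\sigma^2$, they obtain the minimax rate using a grid of spacing at most $\sigma/\sqrt n$, on which rounding is negligible. Refitting after model selection is studied for sparse regression in [7]. We are not aware of an earlier analysis of refitting on a grid so coarse that rounding would dominate the error.

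With two levels, the BD-QMAP cost is the energy of a random field Ising chain. Fisher, Le Doussal and Monthus [8] described the domain walls of this chain by the large extrema of a random walk, and Collin, Giacomin and Hu [9] proved this description for centered fields. The corresponding Brownian extrema were studied by Neveu and Pitman [10] and, with drift, by Faggionato [11]. Lemma 5 below borrows this description, and formula (6) uses the laws computed in [10, 11].

### 1.3 Our contributions

For a fixed grid, we show that the optimally tuned error is asymptotic to an explicit constant times $\log^{-3}(1/q)$. To first order, the best penalty is the largest one that still produces false jumps at every signal level. Increasing it by any fixed factor destroys consistency.

For growing grids, we give matching upper and lower bounds on the optimally tuned error. They show that $\frac13\log_2(1/q)$ bits are necessary and sufficient, up to an additive constant, for error $O(q)$. Attaining this requires a penalty polynomial in $1/q$. The customary logarithmic penalties cannot do so.

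### 1.4 Notations and definitions

Logarithms are natural unless marked, and $L=\log(1/q)$. Positive constants $c,C$ may change from line to line, and $a\asymp a'$ means $ca'\le a\le Ca'$. As in [1], $[x]_b=2^{-b}\lfloor2^bx\rfloor$, $\mathcal X_b=\{[x]_b:x\in[x_m,x_M]\}$, and $N_J(u)$ is the number of jumps of $u$.

A *segment* is a maximal interval on which the source is constant. A *run* is a maximal interval on which a quantized sequence is constant, and its value there is its *label*.

### 1.5 Paper organization

Section 2 defines the despeckler. Section 3 states the results, and Section 4 proves them.

## 2 BD-QMAP with refitting

Let $\mathcal G=\{g_1<\dots<g_N\}\subset(0,\infty)$ with $N\ge2$, and let $\ell_g(z)=\log g^2+z/g^2$. The first step computes
$$U\in\arg\min_{u\in\mathcal G^n}\ \sum_{i=1}^n\ell_{u_i}(Y_i^2)+\lambda N_J(u).\tag{1}$$
This is the cost derived in [1, Sec. 3.2] for uniform levels, with the whole coefficient of $N_J$ renamed $\lambda$. We use it for every $f$. The Viterbi algorithm minimizes it in $O(nN)$ operations. The second step sets
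$$\hat X_i=\Big(\frac1{|I|}\sum_{l\in I}Y_l^2\Big)^{1/2},\qquad I\text{ the run of }U\text{ containing }i.\tag{2}$$
We study
$$R(q,\mathcal G,\lambda)=\limsup_{n\to\infty}\frac1n\,\mathrm E\|\hat X^n-X^n\|_2^2 .$$
All our bounds also hold with $\liminf$ in place of $\limsup$.

For $g\ne h$,
$$\ell_g(z)-\ell_h(z)=\kappa\,(z-\tau^2),\qquad \kappa=\kappa(g,h)=g^{-2}-h^{-2},\quad \tau^2=\tau(g,h)^2=\frac{\log(h^2/g^2)}{\kappa}.\tag{3}$$
The tie point $\tau$ lies strictly between $g$ and $h$. Put $\kappa_j=\kappa(g_j,g_{j+1})$ and $\tau_j=\tau(g_j,g_{j+1})$, with $\tau_0=0$ and $\tau_N=\infty$. The label $g_j$ minimizes $\ell_g(x^2)$ over $\mathcal G$ exactly when $x$ lies in its *cell* $[\tau_{j-1},\tau_j]$.

## 3 Analysis of BD-QMAP on coarse grids

### 3.1 A fixed grid

Two constants enter the result. The first measures how rare false jumps can be. With $\kappa,\tau$ as in (3), let $\theta(x;g,h)$ be the solution $s>0$ of
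$$\kappa x^2=\frac{1-e^{-s\kappa\tau^2}}{s}\tag{4}$$
if $\kappa x^2<\kappa\tau^2$, and let it be $0$ otherwise. The right side of (4) decreases strictly from $\kappa\tau^2$, to $0$ if $\kappa>0$ and to $-\infty$ if $\kappa<0$, so this is well defined. The expectation
$$\mathrm E\exp\big(\tfrac s2\kappa(x^2W^2-\tau^2)\big)=e^{-s\kappa\tau^2/2}(1-s\kappa x^2)^{-1/2}$$
is less than one for $0<s<\theta$ and equals one at $s=\theta$. Define
$$\theta_*=\sup_{x\in[x_m,x_M]}\ \max_{g\in\mathcal G}\ \min_{h\in\mathcal G\setminus\{g\}}\theta(x;g,h)\in(0,\infty).$$

The second constant is universal. Let $B$ be a two-sided standard Brownian motion and $F(t)=B(t)+\mu t$. A point $t$ is a *1-minimum* of $F$ if there are $u<t<v$ with $F(t)=\min_{[u,v]}F$ and $F(u),F(v)\ge F(t)+1$. A *1-maximum* is a 1-minimum of $-F$. Almost surely these 1-extrema form a locally finite set, unbounded in both directions [10; 11, Sec. 2]. Let $t_-<0<t_+$ be the nearest ones on either side of the origin, and set
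$$\psi(\mu)=\mathrm E\Big(\frac{B(t_+)-B(t_-)}{t_+-t_-}\Big)^2,\qquad A=\int_{\mathbb R}\psi(\mu)\,d\mu .\tag{5}$$

**Theorem 1.** *Fix a grid $\mathcal G$ such that some $\tau_j$ lies in $(x_m,x_M)$ and none equals $x_m$ or $x_M$. Put*
$$d_j=\tfrac12\kappa_j\tau_j^3,\qquad A_{\mathcal G}=A\sum_{j:\ x_m<\tau_j<x_M}f(\tau_j)\,d_j^3 .$$
*Then $0<A<\infty$, and the following hold as $q\to0$, with $\lambda=\lambda(q)$.*

*(a) If $\lambda\to\infty$ and $\limsup\theta_*\lambda/L<1$, then $R(q,\mathcal G,\lambda)\sim A_{\mathcal G}/\lambda^3$.*

*(b) If $\liminf\theta_*\lambda/L>1$, then $\liminf R(q,\mathcal G,\lambda)>0$.*

*(c) The optimally tuned error satisfies*
$$\inf_{\lambda\ge0}R(q,\mathcal G,\lambda)\sim\frac{A_{\mathcal G}\,\theta_*^3}{\log^3(1/q)} .$$

Below the threshold, noise cuts a typical segment into many runs, so an undetected jump spoils only a negligible part of it. The remaining error comes from levels within $O(1/\lambda)$ of a tie point. These have probability of order $1/\lambda$, and their runs have length of order $\lambda^2$. This explains the exponent three.

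**Remark 1.** If $[x_m,x_M]$ is contained in $[g_1,g_N]$ and contains a label, then $\theta_*=1$. Indeed, the right side of (4) equals $\kappa g^2$ at $s=1$. Thus $\theta(g;g,h)=1$, while $\theta(x;g,h)<1$ when $x$ and $h$ lie on the same side of $g$. In particular, the one-bit grid $\{x_m,x_M\}$ has optimal error asymptotic to $Af(\tau_1)d_1^3/L^3$.

**Remark 2.** With $w(\mu)=\mu^2e^{-2\mu}/\sinh^2\mu$, we show in Section 4.4 that
$$A=\frac{\pi^2}3+\int_{\mathbb R}w''(\mu)\int_{|\mu|}^\infty\frac{s^2e^{\mu}}{s\cosh s-\mu\sinh s}\,ds\,d\mu .\tag{6}$$

### 3.2 A growing number of bits

**Theorem 2.** *There are $b_0$ and $q_1>0$ such that, for all $b\ge b_0$ and $q\le q_1$,*
$$\inf_{\lambda\ge0}R(q,\mathcal X_b,\lambda)\asymp q+\min\Big\{8^{-b},\ \frac{4^{-b}}{L^3}\Big\}.\tag{7}$$
*All constants depend only on $f$. The order in (7) is attained by $\lambda=c_1L$ when $2^b\le L^3$, for a small constant $c_1$, and by $\lambda=q^{-1/4}$ otherwise. Every estimator has error at least $cq$.*

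**Corollary 1.** *Let $q\to0$ and $b=b(q)\ge b_0$.*

*(a) Some penalty gives $R=O(q)$ if and only if $b\ge\frac13\log_2(1/q)-O(1)$.*

*(b) Without refitting, error $O(q)$ requires $b\ge\frac12\log_2(1/q)-O(1)$.*

*(c) Suppose $R=O(q)$. If $2^b\asymp q^{-1/3}$, then $\lambda\ge cq^{-1/9}$. If $\lambda=O(L)$, then $2^b\ge c(qL^3)^{-1/2}$.*

**Remark 3.** Consistency at fixed $b$ is slow. Applying (2) to fixed blocks of length $m$ gives error $O(1/m+qm)$, which is $O(\sqrt q)$ for $m\asymp q^{-1/2}$. This simple filter therefore eventually beats BD-QMAP at any fixed $b$.

## 4 Proofs

We treat two settings together. In the *fixed setting*, $\mathcal G$ is as in Theorem 1, $\delta=1$, and constants may depend on $\mathcal G$. In the *dyadic setting*, $\mathcal G=\mathcal X_b$ with $b\ge b_0$ large, $\delta=2^{-b}$, and constants do not depend on $b$. In both, all levels and labels lie in a fixed compact subinterval of $(0,\infty)$. We always take $q$ small.

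### 4.1 Auxiliary lemmas

Let $\xi_i=W_i^2-1$. For an interval $P$ of positions, define
$$\Xi_P=\sum_{i\in P}\xi_i,\qquad \chi_P=\frac{\Xi_P^2}{|P|},\qquad \Gamma_P(g,h)=\sum_{i\in P}\big(\ell_g(Y_i^2)-\ell_h(Y_i^2)\big).$$
Thus $\Gamma_P(g,h)$ is the decrease in the data term when $g$ is replaced by $h$ on $P$. Put $D(x,g)=\ell_g(x^2)-\ell_x(x^2)$. If $X\equiv x$ on $P$, then
$$\Gamma_P(g,h)=|P|\big(D(x,g)-D(x,h)\big)+\kappa(g,h)x^2\,\Xi_P .\tag{8}$$
Here $D(x,g)\asymp(g-x)^2$ and $|\kappa(g,h)|\asymp|g-h|$. It follows that $\tau_j-g_j\asymp g_{j+1}-\tau_j\asymp\delta$. We often combine (8) with the inequality $|a\,\Xi_P|\le\varepsilon a^2|P|+\chi_P/\varepsilon$.

For a level $x$, let $j=j(x)$ satisfy $g_j\le x<g_{j+1}$, with $j=1$ if $x<g_1$ and $j=N-1$ if $x\ge g_N$. Call $g_j$ and $g_{j+1}$ *near*, and all other labels *far*. Near labels are within $C\delta$ of $x$. Write $g^\circ$ for the near label with smaller $D(x,\cdot)$, and $g^\bullet$ for the other. For every far label $g$,
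$$|g-x|\ge c\delta,\qquad D(x,g)-D(x,g^\circ)\ge c(g-x)^2.\tag{9}$$
To see this, integrate $\partial_gD=2(g^2-x^2)/g^3$ to $g$ from a near label lying between $x$ and $g$. Also, by (3),
$$D(x,g^\bullet)-D(x,g^\circ)\asymp\delta|x-\tau_j|.\tag{10}$$

**Lemma 1 (Noise).** *For $s\ge1$, $\mathrm P(\chi_P>s)\le2e^{-c\sqrt s}$. Let $V_m$ be the supremum of $|\Xi_P|/|P|$ over intervals of length at least $m$ containing a given position. Then $\|V_m\|_8\le Cm^{-1/2}$.*

*Proof.* The first bound follows from Bernstein's inequality. The Doob and Marcinkiewicz–Zygmund inequalities give, for $p\ge2$,
$$\big\|\max_{k\le m}|\Xi_{[1,k]}|\big\|_p\le C_p\sqrt m .\tag{11}$$
Apply this on both sides of the given position and sum over dyadic ranges of lengths. ∎

**Lemma 2 (Relabeling).** *The minimizer $U$ has the following properties.*

*(a) If $U\equiv g$ on an interval $P$, then $\Gamma_P(g,h)\le2\lambda$ for every label $h$.*

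*(b) Suppose a run $I$ with label $g$ adjoins a run with label $h$. Then $\Gamma_I(g,h)\le-\lambda$, and $\Gamma_P(g,h)\le0$ for every subinterval $P\subset I$ adjoining that run. If both neighbors of $I$ have label $h$, then $\Gamma_I(g,h)\le-2\lambda$.*

*(c) Each $\hat X_i$ lies in the cell of $U_i$.*

*Proof.* For (a) and (b), give the stated interval the label $h$ and count jumps. For (c), changing the label of a whole run adds no jump, so its label minimizes $\ell_g(\hat X_i^2)$. ∎

The *pieces* of an interval $J$ are its nonempty intersections with the runs. A piece is *inner* if it is neither the first nor the last.

**Lemma 3 (Far labels).** *There is $c_0>0$ with the following property. Let $X\equiv x$ on $J$, let $\chi_P\le c_0\lambda$ for all intervals $P\subset J$, and let the cost of $u\in\mathcal G^n$ exceed the minimum by at most $c_0\lambda$. Form the pieces of $J$ using $u$.*

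*(a) A piece $P$ with far label $g$ satisfies $(g-x)^2|P|\le C\lambda$.*

*(b) If that piece is a whole run, each adjoining run has a far label strictly farther from $x$. Consequently, two adjacent whole runs in $J$ both have near labels. Also, an inner piece can be far only if $J$ has exactly three pieces and both end labels are far and farther from $x$.*

*(c) If $J$ has $r$ pieces, then $\sum_{i\in J}(u_i-x)^2+\lambda r\le C(\lambda+\delta^2|J|)$.*

*Proof.* By (8) and (9),
$$\Gamma_P(g,g^\circ)\ge c(g-x)^2|P|-C\chi_P.$$
Relabeling $P$ adds at most two jumps, which gives (a).

If $P$ is a whole run, relabeling adds no jump, so $(g-x)^2|P|\le Cc_0\lambda$. Suppose an adjoining label $h$ is near, or is no farther from $x$ than $g$. Then $|h-x|\le C|g-x|$, so (8) gives $|\Gamma_P(g,h)|\le Cc_0\lambda$. Relabeling $P$ by $h$ lowers the cost by at least $(1-Cc_0)\lambda$, which is impossible for small $c_0$. The consequences in (b) hold because two labels cannot each be farther from $x$ than the other.

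For (c), let $g_P$ be the label of piece $P$. Replacing $u$ by $g^\circ$ on $J$ shows that
$$\sum_P\Gamma_P(g_P,x)+\lambda(r-1)\le\Gamma_J(g^\circ,x)+3\lambda .$$
By (8), $\Gamma_P(g_P,x)\ge c(g_P-x)^2|P|-\lambda/2$ for small $c_0$, and $\Gamma_J(g^\circ,x)\le C(\delta^2|J|+\lambda)$. ∎

In Lemmas 4–6 we condition on the source, fix a position, and call it $0$. We write $J$ for its segment, $x$ for its level, and $I$ for its run. Put $M=\lceil\lambda^{13}\rceil$.

**Lemma 4 (Local error).** *Let $\lambda$ be large, $\delta\ge\lambda^{-4}$ and $J\supset[-2M,2M]$. With $\nu=1+\lambda|x-\tau_{j(x)}|/\delta$,*
$$\mathrm E\big[(\hat X_0-x)^4;\ I\subset J\big]\le C\Big(\frac{\delta}{\lambda\nu}\Big)^4 .$$

*Proof.* Put $n_0=\lambda^2/\delta^2\le\lambda^{10}$, and note that $\nu\le C\lambda$. Let $\Omega$ be the event that $\chi_P\le c_0\lambda$ for all intervals $P\subset[-2M,2M]$. By Lemma 1, $\mathrm P(\Omega^c)$ decays faster than any power of $\lambda$. On $\Omega$, apply Lemma 3 to $[-2M,2M]$. Far pieces have length at most $C\lambda/\delta^2<M$, so they can only be end pieces. Hence only near labels occur on $[-M,M]$.

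Let $S$ be the walk with increments $\Gamma_{\{i\}}(g^\circ,g^\bullet)$. By (8) and (10), these have the form $-\gamma+a\xi_i$, with $|a|\asymp\delta$ and $\gamma\asymp\lambda(\nu-1)/n_0$. Set $m_0=cn_0/\nu$, with $c$ so small that $\gamma m_0\le\lambda/8$, and set $m_1=\lceil n_0\nu^2\rceil$. Then $1\le m_0\le m_1\le M/2$. For $1\le m\le m_0$ and $p\ge1$, (11) gives
$$\mathrm P(S\text{ oscillates by at least }\lambda/2\text{ over a given stretch of at most }2m\text{ steps})\le C_p(m/n_0)^p .\tag{12}$$
On $\Omega\cap\{|I|\le m\}$, Lemma 2(b) shows that $S$ changes by at least $\lambda$ across $I$. Thus
$$\mathrm P(\Omega,\ |I|\le m)\le C(m/n_0)^{12},\qquad1\le m\le m_0.\tag{13}$$

We next prove
$$\mathrm P(\Omega,\ |I|\le m_1)\le C\nu^{-12}.\tag{14}$$
We may assume $\nu\ge2$. On this event, either $I$ or the next run has label $g^\bullet$. By Lemma 2, one of two things happens:

- $S$ rises by at least $\lambda$ between a time in $[-m_1,m_1]$ and a later time at most $M$;
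- the run labeled $g^\bullet$ covers $(m_1,M]$, and $S_M-S_{m_1}\ge-2\lambda$.

The second event has probability at most $C_p(n_0/M)^p$, by (11) and the negative drift.

For the first event, use $\mathrm Ee^{t\xi}\le e^{2t^2}$ for $|t|\le1/4$. It shows that $e^{sS}$ is a supermartingale for $s=c\gamma/\delta^2$. A rise of $\lambda/2$ from a given time therefore has probability at most $e^{-c\nu}$. Cover $[-m_1,m_1]$ by $O(\nu^3)$ blocks of $\lfloor m_0\rfloor$ steps. A rise of $\lambda$ starting in a block requires either an oscillation of $\lambda/2$ within it or a rise of $\lambda/2$ from its right end. By (12), the total probability is at most $C_p\nu^3(\nu^{-p}+e^{-c\nu})$. This proves (14).

If $I\subset J$, then $|\hat X_0-x|\le x|\Xi_I|/|I|\le xV_{|I|}$. Split according to $|I|$, and use Cauchy–Schwarz, Lemma 1, (13) and (14). The fourth moment is at most a constant times
$$m_1^{-2}+m_0^{-2}\nu^{-6}+\sum_{k\ge0:\ m=2^{-k}m_0\ge1}m^{-2}(m/n_0)^6+\mathrm P(\Omega^c)^{1/2}\le Cn_0^{-2}\nu^{-4}.\qquad∎$$

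**Lemma 5 (Brownian limit).** *In the fixed setting, let $\tau_j\in(x_m,x_M)$, $x=\tau_j+\mu d_j/\lambda$ and $J\supset[-2M,2M]$. For fixed $\mu$, as $\lambda\to\infty$,*
$$(\lambda/d_j)^2\,\mathrm E\big[(\hat X_0-x)^2;\ I\subset J\big]\to\psi(\mu),$$
*uniformly in $n$, the position, and the rest of the source.*

*Proof.* It suffices to prove convergence along an arbitrary sequence of such configurations. Take the two-sided walk with increments $\Gamma_{\{i\}}(g_j,g_{j+1})/(2\lambda)$, interpolate it linearly, and measure time in units of $n_\lambda=\lambda^2\tau_j^2/(2d_j^2)$. Call the result $F_\lambda$. Its drift and variance per unit time tend to $\mu$ and $1$.

By the Donsker and Skorokhod theorems, we may assume that $F_\lambda\to F$ locally uniformly, almost surely. Passing to a subsequence, we may also assume that the event $\Omega$ from Lemma 4 eventually holds. Then only the low label $g_j$ and the high label $g_{j+1}$ occur, in a rescaled window that grows to $\mathbb R$.

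Within this window, Lemma 2 gives three rules for a high run. The path $F_\lambda$ never falls by more than $1$ on it. The left endpoint is a minimum and the right endpoint a maximum of $F_\lambda$ on the run. If both endpoints are in the window, the total rise is at least $1$. Low runs obey the same rules for $-F_\lambda$.

*Every limit point of jumps is a 1-extremum.* Suppose low-to-high jumps converge to $t$, and, along a subsequence, the following jumps converge to $v\le\infty$. If $v<\infty$, then $F\ge F(t)$ on $[t,v]$ and $F(v)\ge F(t)+1$. If $v=\infty$, then $F\ge F(t)$ on $[t,\infty)$, and $F$ reaches $F(t)+1$ because it is unbounded there. The same argument applies on the left, so $t$ is a 1-minimum. High-to-low jumps give 1-maxima.

*Every 1-extremum is a limit of jumps.* Almost surely, no two local extrema of $F$ have values differing by exactly $0$ or $1$. This holds because differences of extrema over disjoint closed rational intervals have densities. So a 1-minimum $t$ is the unique minimizer on some $[u,v]$ with $F(u),F(v)>F(t)+1$.

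Suppose that, along a subsequence, a high run covers $(t-\varepsilon,t+\varepsilon)$. If it begins at or before $u$, it eventually contains a fall greater than $1$. If it begins in $(u,t-\varepsilon]$, its left endpoint is eventually not a minimum. Both contradict the rules. A low run is excluded in the same way using its right endpoint. The case of a 1-maximum is symmetric.

The rescaled endpoints of $I$ therefore converge to $t_-$ and $t_+$, and eventually $I\subset J$. Using $\hat X_0=x(1+\Xi_I/|I|)^{1/2}$ and (8), we obtain
$$\frac\lambda{d_j}(\hat X_0-x)\to\frac{B(t_+)-B(t_-)}{t_+-t_-}.$$
Lemma 4 gives uniform integrability of the squares on $\{I\subset J\}$. ∎

**Lemma 6 (False jumps confine the run).** *Let $0<\eta\le1/4$, $T=\lceil q^{\eta-1}\rceil$ and $J\supset[-T,T]$. Then $\mathrm P(I\not\subset J)\le q$ for small $q$ in each of the following cases:*

*(a) the fixed setting, with $\lambda\to\infty$ and $\theta_*\lambda\le(1-3\eta)L$;*

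*(b) the dyadic setting, with $\delta\ge L^{-3}$, $\eta=1/4$ and $\lambda=c_1L$, where $c_1$ is small.*

*Proof.* We show that for every label $g$ there are a label $h$ and a length $m\le CL$ such that
$$\mathrm P\big(\Gamma_P(g,h)>2\lambda\big)\ge q^{1-2\eta}\qquad\text{for }P\subset J,\ |P|=m.\tag{15}$$
This suffices. If $I\not\subset J$, then $U$ is constant on $[0,T]$ or on $[-T,0]$. Applying Lemma 2(a) to disjoint blocks bounds the probability by $2N\exp(-q^{-\eta}/(CL))\le q$.

In case (a), choose $h$ with $\theta(x;g,h)\le\theta_*$, and let $x_*>0$ solve (4) with $s=\theta_*$. Then $\kappa x^2\ge\kappa x_*^2$. The summands of $\Gamma_P(g,h)$ thus dominate $\zeta_i=\kappa(x_*^2W_i^2-\tau^2)$, and $\mathrm Ee^{\theta_*\zeta_i/2}=1$.

Under the law tilted by $e^{\theta_*\zeta_i/2}$, the mean $a$ of $\zeta_i$ is finite, and it is positive by strict convexity. Take $m=\lceil2(1+\varepsilon)\lambda/a\rceil$. The tilted probability that $2\lambda<\sum_P\zeta_i<2(1+2\varepsilon)\lambda$ tends to one. The original probability is therefore at least $\frac12e^{-\theta_*(1+2\varepsilon)\lambda}$, which gives (15) for small $\varepsilon$. The bound is uniform in $x$, since $x_*$ depends only on $(g,h)$.

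In case (b), choose $h\in\{g_1,g_N\}$ with $|h-g|\ge c$. A summand is at least $c$ when $Y_i^2\ge2g_N^2$ if $h=g_N$, and when $Y_i^2\le g_1^2/2$ if $h=g_1$. These events have probability bounded below. Taking $m=\lceil C\lambda\rceil$ gives probability at least $e^{-C'\lambda}\ge q^{1/2}$. ∎

The last two lemmas give lower bounds for small and large penalties.

**Lemma 7 (Cost of false jumps).** *(a) If $\lambda\le1$, then $R\ge c$. (b) If $1\le\lambda\le\delta/\sqrt q$, then $R\ge c\delta^2/\lambda^3$.*

*Proof.* Let $K$ be a large constant.

(a) If $Y_i^2\ge K$, Lemma 2(a) with $P=\{i\}$ gives $g_N-U_i\le C/K$. In the fixed setting this forces $U_i=g_N$, so $\hat X_i\ge\tau_{N-1}>x_m$ by Lemma 2(c). In the dyadic setting it gives $\hat X_i\ge x_M-2\delta-C/K$. In both, $\hat X_i\ge x_m+c$. The event $\{Y_i^2\ge K,\ X_i\le x_m+c/2\}$ has probability bounded below.

(b) Let $m=\lceil K\lambda^2/\delta^2\rceil$, and consider a window of six blocks of length $m$. Since $qm\le2K$, with probability at least $c/\lambda$ the source is constant on the window and within $\delta/(K\lambda)$ of some $\tau_j$. Condition on such a source.

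On each block $P$, the variable $\Gamma_P(g_j,g_{j+1})$ has mean $O(\lambda)$ and standard deviation at least $c\sqrt K\lambda$, with constants independent of $K$. By the central limit theorem, for large $K$ it exceeds $2\lambda$ with probability at least $1/4$, and it is below $-2\lambda$ with probability at least $1/4$. So with probability at least $4^{-6}$, these two events alternate over the six blocks.

In the first event, the average of $Y_i^2$ on $P$ exceeds $\tau_j^2$. By (3), $\Gamma_P(g,g_{j+1})>2\lambda$ for every label $g\le g_j$, so $U$ cannot have such a label throughout $P$. The second event likewise excludes every constant label $g\ge g_{j+1}$. Thus $U$ jumps inside each of the three pairs of blocks. The window therefore contains two adjacent whole runs $I,I'$, say with $|I|\le|I'|$.

Let their labels be $g,g'$, their refitted values $y,y'$, and $v=|y-y'|$. We claim that the squared error on the window is at least $c$. This is clear if $\max(y,y')>2x_M$. Otherwise, Lemma 2(b) and (3) give
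$$|\kappa(g,g')|\,|y^2-y'^2|\,|I|\ge\lambda,$$
and Lemma 2(c) gives $|g-g'|\le v+C\delta$. Hence $(v+\delta)v|I|\ge c\lambda$. The squared error is at least
$$\tfrac12|I|v^2\ge c\min\Big\{\lambda,\ \frac{\lambda^2}{\delta^2|I|}\Big\}\ge c.$$
Summing over disjoint windows gives $R\ge c/(\lambda m)$. ∎

**Lemma 8 (Cost of unseen jumps).** *Let $\mathcal H\subset[x_m,x_M]$ be an interval inside the cell of a label $g$, at distance at least $|\mathcal H|$ from the ends of that cell. Suppose that, for some $\rho>0$,*
$$\beta_h=\sup_{x\in\mathcal H}\mathrm Ee^{\rho(\ell_g-\ell_h)(x^2W^2)}<1\qquad\text{for all labels }h\ne g.$$
*Put $\Sigma=\sum_{h\ne g}\beta_h/(1-\beta_h)$. If $\Sigma e^{-\rho\lambda}\le1/2$ and $\Sigma e^{-2\rho\lambda}\le q/4$, then for $i'=i+\lceil1/q\rceil\le n$,*
$$\mathrm E\big[(\hat X_i-X_i)^2+(\hat X_{i'}-X_{i'})^2;\ X_i\in\mathcal H\big]\ge c|\mathcal H|^4 .$$

*Proof.* With probability at least $c|\mathcal H|^2$, the source jumps exactly once between $i$ and $i'$, from the lowest third of $\mathcal H$ to the highest third. Condition on such a source.

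Suppose $U_i=U_{i'}=g$ but the two positions lie in different runs. Between them there are then $r\ge1$ consecutive runs $P_1,\dots,P_r$, with labels $h_l\ne g$, flanked by runs labeled $g$. Relabeling them by $g$ removes $r+1$ jumps, so $\sum_l\Gamma_{P_l}(g,h_l)\ge(r+1)\lambda$. Apply Chernoff's bound and sum over the starting position, the labels and the lengths. This event has probability at most
$$q^{-1}\sum_{r\ge1}\Sigma^re^{-\rho(r+1)\lambda}\le\tfrac12 .$$

Outside this event there are two possibilities. If one of $U_i,U_{i'}$ differs from $g$, the absolute error there is at least $|\mathcal H|$ by Lemma 2(c). Otherwise $\hat X_i=\hat X_{i'}$, and one of the two absolute errors is at least $|\mathcal H|/6$. ∎

### 4.2 Proof of Theorem 1

Suppose first that $\lambda\to\infty$ and $\lambda=O(L)$. Fix a small $\eta>0$ and let $T=\lceil q^{\eta-1}\rceil$, which eventually exceeds $2M$. Take a position at distance more than $T$ from both ends of the signal, and call it $0$. The event $\mathcal E=\{J\supset[-T,T]\}$ has probability at least $1-4q^\eta$ and is independent of $X_0$. Put
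$$r(x)=\mathrm E\big[(\hat X_0-x)^2;\ I\subset J\ \big|\ X_0=x,\ \mathcal E\big].$$
By Lemma 4, $r(x)\le C(\lambda\nu)^{-2}$.

Split $\int fr$ according to $j(x)$. If $\tau_j$ is outside the support, then $\nu\ge c\lambda$ and the contribution is $O(\lambda^{-4})$. Otherwise substitute $x=\tau_j+\mu d_j/\lambda$. Lemma 5 and dominated convergence, with dominating function $C/(1+\mu^2)$, show that $A<\infty$ and
$$\lambda^3\int f(x)r(x)\,dx\to A_{\mathcal G}.$$
In particular,
$$\liminf\lambda^3R\ge A_{\mathcal G}\qquad\text{whenever }\lambda\to\infty\text{ and }\lambda=O(L).\tag{16}$$

**(a)** Choose $\eta$ so that Lemma 6(a) applies. Since $\hat X_0^2\le x_M^2(1+V_1)$, the fourth moment of $\hat X_0$ is bounded. Cauchy–Schwarz then gives
$$\mathrm E(\hat X_0-X_0)^2=\mathrm P(\mathcal E)\int f(x)r(x)\,dx+O(q^{\eta/2}).\tag{17}$$
This holds uniformly in the position, which proves (a). Lemma 7(b) now shows that $A>0$.

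**(b)** Choose $\rho<\theta_*/2$ and $\varepsilon>0$ such that eventually $2\rho\lambda\ge(1+\varepsilon)L$. There are $x$ and $g$ with $\theta(x;g,h)>2\rho$ for all $h\ne g$. This $x$ is interior to the cell of $g$, and a small fixed interval $\mathcal H\ni x$ has all $\beta_h<1$. Lemma 8 applies for small $q$ and gives $R\ge c|\mathcal H|^4$.

**(c)** The upper bound follows from (a) with $\lambda=(1-\varepsilon)L/\theta_*$, on letting $\varepsilon\to0$. Conversely, choose penalties whose errors are within $o(L^{-3})$ of the infimum. These errors tend to zero. Hence $\lambda\to\infty$ by Lemma 7, and $\limsup\theta_*\lambda/L\le1$ by (b) applied along subsequences. Now use (16). ∎

### 4.3 Proof of Theorem 2

**Lower bound.** Consider any estimator, and reveal all jump locations and all levels but one. Let the remaining segment have length $T$. The divergence between its data at levels $x$ and $x+t$ is at most $CTt^2$. Take $t=c/\sqrt T$. By Le Cam's two-point inequality, the mean squared errors at these two levels sum to at least $c/T$ at each position of the segment. Integrating against $f\ge c$ shows that each segment contributes at least $c$ to the total expected error. There are at least $nq$ segments on average, so the error per sample is at least $cq$.

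We may therefore assume $\delta^3>q$. For each label $g$ at distance at least $\delta$ from the complement of the support, take $\mathcal H=[g-c\delta,g+c\delta]$ with $c$ small. There are order $1/\delta$ such intervals, and they are disjoint. For a small constant $\rho$, (8) gives $\beta_h\le e^{-c(h-g)^2}$, so $\Sigma\le C\delta^{-2}\le Cq^{-2/3}$.

Thus Lemma 8 applies whenever $\lambda\ge C_1L$, for a large constant $C_1$. Summing over the intervals gives $R\ge c\delta^3$. If $\lambda<C_1L$, then $\lambda\le\delta/\sqrt q$ for small $q$, and Lemma 7 gives $R\ge c\delta^2/L^3$.

**Upper bound for $\delta\ge L^{-3}$.** Take $\lambda=c_1L$. Lemmas 4 and 6(b) apply, so (17) holds with $\eta=1/4$ and $r(x)\le C\delta^2/(\lambda\nu)^2$. Since $\int f\nu^{-2}\le CN\delta/\lambda\le C/\lambda$,
$$R\le C\delta^2/L^3+Cq^{1/8}\le C\delta^2/L^3 .$$

**Upper bound for $\lambda=q^{-1/4}$.** We show that $R\le C(q+\delta^3)$ for every $b\ge b_0$, which completes the proof.

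Let segment $J_k$ have length $T_k$ and level $\alpha_k$. Put $\Delta_k=|\alpha_{k+1}-\alpha_k|$ and $\Lambda=L^4$, so that $\Lambda=o(\lambda)$. Fix a small constant $\varepsilon$ and then a large constant $K$. We use three definitions.

- A segment is *quiet* if $\chi_P\le\Lambda$ for all its subintervals $P$.
- The jump between $J_k$ and $J_{k+1}$ is *clear* if both are quiet, $\Delta_k\ge K\delta$, and $\Delta_k^2\min(T_k,T_{k+1})\ge K\lambda$.
- A segment is *regular* if the jumps at both its ends are clear.

*Step 1: clear jumps are located accurately.* Let jump $k$ be clear. Any label at distance more than $\varepsilon^2\Delta_k$ from $\alpha_k$ is far. By Lemma 3(a), a piece of $J_k$ with such a label has length at most $T_k/4$. It cannot be inner, since Lemma 3(b) would then make $J_k$ a union of three such pieces.

If the last piece $Q$ of $J_k$ has a label $h$ with $|h-\alpha_k|>\varepsilon\Delta_k$, call it an *overhang*. The preceding piece is either inner or of length at least $3T_k/4$. Its label $g$ is therefore within $\varepsilon^2\Delta_k$ of $\alpha_k$. For small $\varepsilon$, (8) gives
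$$\Gamma_Q(h,g)\ge c\Delta_k^2|Q|-C\chi_Q .\tag{18}$$
Define an overhang at the start of $J_{k+1}$ in the same way.

Now *remove* the overhangs at this jump, by giving each the label of the adjoining piece in its own segment. The labels on the two sides of the true jump are then within $\varepsilon\Delta_k$ of $\alpha_k$ and $\alpha_{k+1}$ respectively, so they differ. In the affected stretch, the new sequence has exactly one jump and $U$ has at least one. If $U$ had more, (18) shows that removal would lower the cost by at least $\lambda-C\Lambda>0$.

Hence $U$ has exactly one jump there, which we call the $k$th *cut*. There is at most one overhang $Q$. It lies between the cut and the true jump, and its label is within $2\Delta_k$ of both levels. By (18) and optimality,
$$\Delta_k^2|Q|\le C_2\chi_Q,\tag{19}$$
and removing it raises the cost by at most $C\Lambda$.

Let $\Upsilon_k$ be the largest $\chi_Q$ among intervals $Q$ in $J_k$ or $J_{k+1}$ that adjoin the true jump and satisfy (19), or $0$ if there are none. By (11), the maximum of $\chi_Q$ over adjoining intervals with lengths in $[m,2m)$ has bounded second moment. It contributes to $\Upsilon_k$ only if it is at least $\Delta_k^2m/C_2$. Therefore
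$$\mathrm E[\Upsilon_k\mid X]\le C\sum_{m=1,2,4,\dots}\min\{1,(\Delta_k^2m)^{-1}\}\le C\log(2+1/\Delta_k).$$
Since $\Delta_k$ has a bounded density, $\mathrm E\Upsilon_k\le C$.

*Step 2: dividing the error among pieces.* If a run $I$ lies between the two cuts of a regular segment $J_k$, put $a_I=\alpha_k$. For every other run, let $a_I$ be its label. For $i\in I$,
$$|\hat X_i-a_I|\le C|\hat X_i^2-a_I^2|\le\frac C{|I|}\sum_{l\in I}|X_l-a_I|+\frac C{|I|}\Big|\sum_{l\in I}X_l^2\xi_l\Big| .$$
By Cauchy–Schwarz,
$$\|\hat X^n-X^n\|_2^2\le C\sum_{P=I\cap J_k\ne\emptyset}\big(|P|(\alpha_k-a_I)^2+\chi_P\big).\tag{20}$$
Call each summand the *charge* of its piece. The total charge in $J_k$ is always at most $C\sum_{i\in J_k}(1+\xi_i^2)$.

*Step 3: the expected charge of a segment is $O(1+\delta^3/q)$.* For an overhang at jump $k$, the value $a_I$ is either its label or the level across that jump. By (19), its charge is at most $C\Upsilon_k$, which has bounded mean. The pieces that are not overhangs fall into three cases.

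(i) *$J_k$ is not regular.* For these pieces $a_I$ is the label. If $J_k$ is quiet, Lemma 3(c) bounds their total charge by $C(\lambda+\delta^2T_k)$. A segment of length $T$ fails to be quiet with probability at most $2T^2e^{-cL^2}$. By Cauchy–Schwarz, such failures in $J_k$ or its neighbors contribute $o(1)$.

Given the lengths, one of the other conditions for regularity fails with probability at most
$$C\delta+C\sqrt\lambda\,\big(T_{k-1}^{-1/2}+T_k^{-1/2}+T_{k+1}^{-1/2}\big).$$
The lengths are independent geometric variables, with $\mathrm ET^{-1/2}\le C\sqrt q$ and $\mathrm ET^{1/2}\le q^{-1/2}$. By Young's inequality, the contribution is at most
$$C\big(\delta+\sqrt{\lambda q}\big)\Big(\lambda+\frac{\delta^2}q\Big)\le\frac Cq\big(\delta^3+(\lambda q)^{3/2}\big)=C\Big(\frac{\delta^3}q+q^{1/8}\Big).$$

(ii) *$J_k$ is regular and has one piece besides overhangs.* That piece $P$ contains the midpoint of $J_k$ and has length at least $T_k/2$. Its charge is $\chi_P\le T_kV_{T_k/2}^2$, with $V$ taken at the midpoint. This has bounded mean by Lemma 1.

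(iii) *$J_k$ is regular and has several pieces besides overhangs.* Each has charge at most $\Lambda$. By Lemma 3(c), the total is at most $C\Lambda(1+\delta^2T_k/\lambda)$.

This case can occur only near a tie point. Remove the overhangs at both jumps of $J_k$. The resulting sequence has cost within $C\Lambda$ of the minimum, and $J_k$ is a union of at least two of its runs. By Lemma 3(b), two adjacent ones carry the labels $g^\circ$ and $g^\bullet$. Let $P$ be the latter, and let $j=j(\alpha_k)$. Relabeling $P$ by $g^\circ$ removes a jump, so (8) and (10) give
$$\frac\lambda2\le\Gamma_P(g^\circ,g^\bullet)\le-c\delta|\alpha_k-\tau_j||P|+C\delta\sqrt{\Lambda|P|}\le\frac{C\delta\Lambda}{|\alpha_k-\tau_j|}.$$
Thus $\alpha_k$ is within $C\delta\Lambda/\lambda$ of some $\tau_j$. That event is independent of $T_k$ and has probability at most $C\Lambda/\lambda$. The contribution is at most
$$\frac{C\Lambda^2}\lambda\Big(1+\frac{\delta^2}{q\lambda}\Big)\le C(1+\delta^2q^{-2/3})\le C(1+\delta^3/q).$$

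*Step 4: summing over segments.* Extend the source and noise beyond $n$, and let $K_n$ segments meet $[1,n]$. Then $\mathrm EK_n=1+(n-1)q$. The first segment and the last two have expected total charge $O(1/q)$, independently of $n$.

For $2\le k\le K_n-2$, Step 3 bounds the charge of $J_k$ by a variable $Z_k$ with $\mathrm EZ_k\le C(1+\delta^3/q)$. This variable depends only on the lengths, levels and noise of segments $k-1,k,k+1$. It is therefore independent of the event
$$\{K_n\ge k-1\}=\{T_1+\dots+T_{k-2}<n\}.$$
The expected sum of these charges is thus at most $C(1+\delta^3/q)\,\mathrm EK_n$. Divide (20) by $n$ and let $n\to\infty$. ∎

### 4.4 Proofs of Corollary 1 and Remark 2

Part (a) of the corollary follows from (7), since $\sqrt{qL^3}=o(q^{1/3})$. Part (b) follows from
$$\mathrm E(U_i-X_i)^2\ge\mathrm E\,\mathrm{dist}(X_i,\mathcal X_b)^2\ge c\delta^2.$$
For (c), Lemma 7 shows that $R=O(q)$ forces $\lambda>1$, and also either $\delta^2<q\lambda^2$ or $\delta^2\le Cq\lambda^3$. In both cases $\delta^2\le Cq\lambda^3$, which gives both claims. ∎

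For (6), we use [11, Theorem 1, Proposition 1 and (2.24)–(2.26)], with the sign of the drift reversed, and [10] for $\mu=0$. These state that the slopes of $F$ between consecutive 1-extrema form a stationary alternating renewal process, with mean cycle length $2\sinh^2\mu/\mu^2$. The slope covering the origin is length-biased. A downward slope is a reflected upward slope for drift $-\mu$. The length $\omega$ and height $H$ of an upward slope satisfy
$$\mathrm E_\mu e^{-\alpha\omega-\beta H}=\frac{se^{-\mu-\beta}}{s\cosh s+(\beta-\mu)\sinh s},\qquad s=\sqrt{2\alpha+\mu^2}>0,$$
whenever the denominator is positive.

The transform shows that $\mathrm P_\mu$ has density $e^{-2\mu}\phi$ with respect to $\mathrm P_0$, where $\phi=e^{\mu H-\mu^2\omega/2}$. Length-biasing and the symmetry $\mu\mapsto-\mu$ give
$$A=\int\frac{\mu^2}{\sinh^2\mu}\,\mathrm E_\mu\frac{(H-\mu\omega)^2}\omega\,d\mu=\mathrm E_0\int w(\mu)\Big(\phi+\frac{\partial_\mu^2\phi}\omega\Big)d\mu .$$
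The first term equals $\int\mu^2/\sinh^2\mu\,d\mu=\pi^2/3$. In the second, integrate twice by parts in $\mu$ and use
$$\mathrm E_0\frac\phi\omega=\int_0^\infty\mathrm E_0[\phi e^{-\alpha\omega}]\,d\alpha=\int_{|\mu|}^\infty\frac{s^2e^\mu}{s\cosh s-\mu\sinh s}\,ds .$$
The product of this quantity with $|w''(\mu)|$ is at most a polynomial in $|\mu|$ times $e^{-2|\mu|}$. Fubini's theorem therefore applies and gives (6). ∎

## 5 Conclusion

With refitting, two quantization levels make BD-QMAP consistent, provided the penalty is small enough to allow false jumps. Order $q^{-1/3}$ levels make it optimal up to a constant factor, provided the penalty is large enough to suppress most of them. The rate (7) describes the range between these cases.

The results are asymptotic in $q$, assume levels bounded away from zero, and use penalties chosen with knowledge of $q$. Data-driven tuning and the corresponding question for images remain open.
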